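# Learning Patient Response across Many Drugs and Doses: An Additive Approximation Scheme for a Bounded Number of Response Types

Claude

*Autonomous unpublished manuscript*

## Abstract

A physician gives a patient one of $n$ drugs at a time, each at one of several doses, and learns from experience how the patient responds. When dose response is nonlinear, index policies need not be optimal, and the dimension of the dynamic program grows with $n$. We show that near-optimal treatment can still be planned in polynomial time. Suppose that response types are independent across drugs, each drug has at most $K$ types, parameters are stationary, and lifetime rewards are scaled to $[0,1]$. For fixed $K$ and $\varepsilon$, we compute a policy within an additive $\varepsilon$ of the fully adaptive optimum. The running time is polynomial in the input size and the effective horizon, with a degree that depends only on $K$. The priors, the number of doses, and the effects of a dose on rewards, information and stopping risk are arbitrary. The dependence on $\varepsilon$ is far too large for direct use. Some superpolynomial dependence is necessary unless P = PSPACE: we prove that inverse-polynomial accuracy is PSPACE-hard with only two types and two doses per drug.

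## 1 Introduction

Many drugs for chronic diseases help only some patients, and often the only way to identify those patients is to treat them. A prescription is then both a therapy and an experiment. The dose affects both roles, since it determines the benefit, the side effects and the speed at which evidence accumulates.

Negoescu et al. (2018) capture this in a bandit model in which the physician learns from daily well-being, from relapses, and from the absence of a stopping event. For one drug with two response types and linear dose response, they obtain a discontinuation threshold. For several such drugs, without stopping events, they obtain an index policy. They also find that intermediate doses can be optimal when the response is nonlinear or when the severity of relapses is informative. They leave open whether nonlinear response can be handled tractably, and they note that additional types complicate the analysis considerably.

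These features are hardest to handle when there are many drugs. The best dose of one drug depends on what the others may later reveal, so the problem no longer separates by drug. Does the effort needed for a nearly optimal plan then grow exponentially with the number of drugs? If it does not, could a more elaborate index restore exact optimality? We answer both questions.

- **An approximation scheme.** With independent types, at most $K$ types per drug and stationary parameters, an additively $\varepsilon$-optimal policy can be computed in polynomial time for fixed $K$ and $\varepsilon$ (Theorem 1). The polynomial is in the input size and the effective horizon. The benchmark is the unrestricted optimum, which may change drug and dose after every observation. The result covers many drugs, nonlinear response, informative severity, partial responders and type-dependent stopping events together. It extends to continuous time (Corollary 1).

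- **A structural explanation.** Some near-optimal policy concentrates on a shortlist of bounded size and gives each shortlisted drug a bounded number of fixed-dose courses. Apart from a fallback group, every other drug receives only light screening (Lemmas 1–3). The bounds do not depend on $n$, on the number of doses, or on the speed of learning.

- **A limit on accuracy.** Approximating the optimal value to inverse-polynomial accuracy is PSPACE-hard, even with two types and at most two doses per drug (Theorem 2). No efficiently computable index rule is optimal unless BPP = PSPACE.

### 1.1 Relevant Literature

The model of Negoescu et al. (2018) descends from Bolton & Harris (1999), and its index policy rests on Gittins (1979) and Kaspi & Mandelbaum (1995). Moscarini & Smith (2001) study the choice of experimental intensity for a single unknown.

An arm with several doses is a *bandit superprocess*. Index policies remain optimal under a restrictive condition (Whittle 1980, Glazebrook 1982), and otherwise provide bounds (Brown & Smith 2013). For general arms, the known efficient algorithms lose a constant factor. Ma (2018) treats finite horizons. In related models of costly selection (Chawla et al. 2024), Bowers et al. (2025) obtain $1/2-\varepsilon$ and Chawla et al. (2025) obtain $1-1/e$. Those guarantees are multiplicative and allow general Markov decision processes as arms. Ours is additive and specific to learning, but its error is arbitrarily small.

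Approximation schemes are known for problems in which each item is probed once (Fu et al. 2018, Segev & Singla 2021). These include Pandora's problem with optional inspection, which is NP-hard (Fu et al. 2023, Beyhaghi & Cai 2023). We borrow the grouping of unlikely events into blocks (Bhalgat et al. 2011, Li & Yuan 2013) and the separation of large items from small ones (Liu et al. 2021). The additional difficulty here is that a drug can be revisited indefinitely, and a small item can gradually become large. We know of no published approximation scheme for this setting. Lemma 2 adapts the smoothing method of Krylov (1999).

PSPACE-hardness is known for restless bandits (Papadimitriou & Tsitsiklis 1999) and for multi-model Markov decision processes (Steimle et al. 2021). In our hard instances, idle arms do not move and each arm hides one independent bit. Encoding formulas by weighted edge orientations is familiar from Hearn & Demaine (2005).

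## 2 Model Formulation

### 2.1 Model Framework

Drug $i\in\{1,\dots,n\}$ has an unknown type $\theta_i\in\{1,\dots,K\}$ with prior $p_i$, and a finite set of doses. Types are independent. In each period, a decision maker (DM) uses either one dose $a$ of one drug $i$, or a safe arm with known parameters.

Given $\theta_i=\theta$, a period on $(i,a)$ is independent of the past and has expected reward $R_{ia}(\theta)$. It triggers a stopping event with probability $\eta_{ia}(\theta)$. Otherwise it produces an observation $o$ from a finite set, which contains everything the DM sees. Rewards are discounted by $\beta<1$. All data are rational and listed explicitly, in $S$ bits in total.

We treat discounting as random termination. A period then ends the process with probability
$$h_{ia}(\theta)=1-\beta(1-\eta_{ia}(\theta))\ge 1-\beta .$$
Let $P_{ia}(o\mid\theta)$ be the probability of continuing and observing $o$. The ratio $A_{ia}(\theta)=R_{ia}(\theta)/h_{ia}(\theta)$ is the lifetime reward from using that dose forever. Let $A_0$ be the corresponding value for the safe arm.

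A common increasing affine transformation of these ratios transforms every policy's value in the same way. We therefore scale them to lie in $[0,1]$.

The problem now has a convenient equivalent form. A period ends in a *win* with probability $R_{ia}(\theta)$ and in a *loss* with probability $h_{ia}(\theta)-R_{ia}(\theta)$. The safe arm reveals nothing, so if it is optimal once it is optimal forever. We call this choice *retiring*, and it wins with probability $A_0$. The optimal value $V^*$ is the largest probability of winning over all non-anticipative policies.

### 2.2 Application in the Context of Chronic Diseases

**Doses.** No relation is assumed among the doses of a drug. They may form an arbitrarily fine grid on any dose-response curve.

**Observations.** An observation can record a disability score together with the number and severity of relapses. Costs, relapse disutilities and the reward at the stopping event all enter $R_{ia}$.

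**Types.** Types can represent full, partial or absent response, or intolerance. Different types may need different doses, and a type may be arbitrarily rare.

**Accuracy.** An error of $\varepsilon$ is a fraction $\varepsilon$ of the difference between the best and worst lifetime rewards.

## 3 Analysis

Throughout, $1/\varepsilon\ge 3$ is an integer and $O(\varepsilon)$ hides absolute constants. The integer $T$ is a truncation horizon, fixed in the proof of Theorem 1. Proofs are in Appendix B.

A *session* is a possibly randomized rule that uses a single drug and chooses doses and a halting time from that drug's observations. A *course* is a session with a fixed dose and a fixed length.

When the safe value is $t$, the *net reward* of a period is $\mathbf 1\{\text{win}\}-t\,\mathbf 1\{\text{win or loss}\}$. A policy's value is $t$ plus its expected total net reward. The *potential* $w_i(q)\ge0$ is the largest expected net reward of a session on drug $i$ from belief $q$. Let $\hat w_i$ be the same quantity at the prior, for sessions of at most $T$ periods. Then $w_i(p_i)-\beta^T\le\hat w_i\le w_i(p_i)$.

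The first step bounds the total potential. When many drugs are promising, a small fraction of them can serve as a better safe arm.

**Lemma 1.** *Let $\beta^T\le1/n$ and $L=2/\varepsilon^2+2$. In time $(ST/(\varepsilon(1-\beta)))^{O(K)}$ one can construct a new instance, with safe value $t$, such that:*

*(i) each drug has at most $(kS/(\varepsilon(1-\beta)))^{O(K)}$ beliefs reachable within $k$ periods;*

*(ii) $\sum_i w_i(p_i)\le L-1$.*

*The two optimal values differ by $O(\varepsilon)$. Any policy for the new instance converts efficiently into one for the original, with loss $O(\varepsilon)$.*

We work with this instance from now on, and write $V$ for its optimal value.

Next consider one drug in an arbitrary *environment*. This is a decision process independent of the drug's type, whose moves have countably many outcomes and may end in a win or a loss. The DM interleaves these moves with periods on the drug, and may give up at any time.

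**Lemma 2.** *For every $K$ and $\eta>0$ there is a computable integer $Q(K,\eta)$ with the following property. For any drug with at most $K$ types, any belief and any environment, restricting the drug to at most $Q(K,\eta)$ adaptively chosen courses lowers the optimal value by at most $\eta$.*

The proof gives $Q$ polynomial in $K/\eta$. For a single drug, this bounds the number of visits needed for a given accuracy, uniformly over dose-response curves and learning speeds.

Applying Lemma 2 to every drug would cost $n\eta$. We therefore apply it only to a shortlist.

**Definition 1.** The *restricted problem* $(I_0,B,Q,\delta)$ has the following rules.

- The drugs in $I_0$ start on the *shortlist*, where $|I_0|\le B$. The others start in the *pool*, each with budget $\delta$.
- A shortlisted drug may receive at most $Q$ courses, each of at most $T$ periods.
- A pool drug may receive *screening sessions* of at most $T$ periods. Such a session results in a win, a loss, *admission* of the drug to the shortlist, or a *quiet* halt. The first three results are called *events*.
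- Before a screening session, the DM pays from that drug's budget a positive multiple of $\delta/(2T)$ that is at least the session's event probability.
- An admission counts as a loss if the shortlist already has $B$ drugs. The DM may retire between sessions.

**Lemma 3.** *Fix a computable function $\delta(\cdot):\mathbb N\to(0,1)\cap\mathbb Q$. There is a finite list of pairs $(B,\vartheta)$, computable from $\varepsilon$ and $\delta(\cdot)$ alone, with the following property. Suppose $\beta^T\le\min(\varepsilon,\vartheta/2)$ for every pair. Then, for some pair, the restricted problem with*
$$I_0=\{i:\hat w_i\ge\vartheta/2\},\qquad Q=Q(K,\varepsilon/B),\qquad \delta=\delta(B)$$
*has value at least $V-O(\varepsilon)$. Every pair satisfies $|I_0|\le B$.*

The order of quantifiers matters: the budget may be as small as we like relative to the size of the shortlist. This requires eliminating drugs of intermediate importance. The proof finds a wide range of potentials within which the optimal policy takes almost no risk. A drug that climbs through this range must do so by cheap experiments. The DM can perform cheap experiments in advance and admit or discard the drug at once.

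With a small enough budget, the entire pool behaves like one arm of bounded size.

**Lemma 4.** *For all $B,Q,\varepsilon$ there is a computable rational $\delta\in(0,1)$ with the following property. Given a restricted problem $(I_0,B,Q,\delta)$, one can compute a number $\Phi$ and an unrestricted policy such that*
$$\text{restricted optimum}-O(\varepsilon)\ \le\ \Phi\ \le\ \text{value of the policy}+O(\varepsilon).$$
*The running time is $f_0(K,B,Q,\varepsilon)\,(ST/(1-\beta))^{O(K)}$ for a computable function $f_0$.*

These lemmas give the main result.

**Theorem 1.** *For the model of Section 2.1, there is an algorithm that outputs a number within $\varepsilon$ of $V^*$ and a randomized policy with value at least $V^*-\varepsilon$. The computation, and each decision of the policy, take time*
$$f(K,\varepsilon)\cdot\Big(\frac{S}{1-\beta}\Big)^{O(K)},$$
*where $f$ is computable.*

The argument uses two properties of learning that general superprocesses lack. An experiment can always be repeated, which drives Lemma 2. Its result can always be ignored, which drives Lemmas 3 and 4.

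## 4 Limits on Accuracy

The function $f$ cannot be polynomial in $1/\varepsilon$ unless P = PSPACE, even if patients are simply responders or non-responders.

**Theorem 2.** *There is a constant $c$ such that approximating $V^*$ within $n^{-c}$ is PSPACE-hard. This holds even when:*

*(i) each drug has two types, at most two doses and at most two observations;*

*(ii) each dose has a higher lifetime reward than the safe arm for responders, and a lower one for non-responders;*

*(iii) $1/(1-\beta)$ is polynomial in $n$.*

The value of an efficiently executable policy can be estimated by simulation. Hence no polynomial-time rule plays optimally on all these instances unless BPP = PSPACE.

The reduction uses the stopping event, which in these instances is best read as remission. Its absence lowers the belief in response by an amount that depends on the dose. The first dose of a drug therefore fixes that drug's later rank among the alternatives, and these choices interact across drugs.

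## 5 Conclusions, Limitations, and Future Directions

With a bounded number of types per drug, nonlinear dose response makes precise optimization intractable but leaves every fixed additive accuracy attainable in polynomial time. Three limitations remain.

**Size of the constant.** Our $f$ grows like an iterated tower of exponentials. Theorem 1 settles a question of complexity and is not a clinical procedure. Theorem 2 leaves room for a far smaller $f$.

**Additive error.** We give no relative guarantee when the gain over the safe arm is tiny.

**Scope.** Types are independent, drugs are given one at a time, and the reward at the stopping event does not depend on beliefs. Correlated responses, switching costs and learning across several disease stages are not covered.

# Appendices

## A Continuous Time

Suppose each drug–dose pair produces three independent streams given the type:

- Brownian rewards with drift $\mu_\theta$ and type-independent volatility $\sigma>0$;
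- Poisson life events of finitely many severities, with total rate $\lambda_\theta$;
- a stopping event at rate $\eta_\theta$.

The discount rate is $r$, lifetime rewards lie in $[0,1]$, and policies switch finitely often in bounded time. Let $r\Lambda^*$ be $r$ plus the largest of all the numbers $\lambda_\theta$, $\eta_\theta$ and $(\mu_\theta-\mu_{\theta'})^2/\sigma^2$.

**Corollary 1.** *Theorem 1 holds in this model with $\Lambda^*$ in place of $1/(1-\beta)$.*

*Proof.* Let $m$ be the number of drug–dose pairs, counting the safe arm. Each pair has a data stream that ends at rate $r+\eta_\theta$, with win probability equal to its lifetime reward. Cut each stream into slices of length $\Delta=\varepsilon/(mr\Lambda^{*2})$.

To imitate a continuous policy, administer a whole slice whenever the policy needs new data from a stream, and pass it the data as it asks for them. The final outcome differs only if an unread part of a slice contains an ending when the policy finishes. This has probability at most $mr\Lambda^*\Delta\le\varepsilon$. Conversely, any policy on slices is a continuous-time policy.

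The Brownian increment and the event counts are sufficient statistics for a slice. After a common shift and scaling, the increment is normal with variance one and mean in $[0,1]$. Record it in bins of width $b=\varepsilon r\Delta$ on $[-1/b,1/b]$, with one overflow bin. Merge all outcomes having two or more life events.

A type-independent randomization reconstructs the slice from this record with total variation error $O(b+(r\Lambda^*\Delta)^2)$. The expected number of slices is $O(1/(r\Delta))$, so the total error is $O(\varepsilon)$. Approximating each slice law by rationals to accuracy $b$ costs another $O(\varepsilon)$. Theorem 1 now applies to an instance of polynomial size. □

## B Proofs

Given any history, the types are independent, and the posterior of $\theta_i$ depends only on the data from drug $i$. From that drug's viewpoint, everything else is randomization. Its use between two stopping times is therefore a session. This gives three facts.

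**(F1)** After any stopping time, the conditional expected net reward earned on drug $i$ is at most its current potential.

**(F2)** Suppose a session from $q$ ends the process with probability $H$ and otherwise leaves posterior $q'$. Counting the potential as zero after the end,
$$\mathbb E\,w_i(q')\le w_i(q)+H .$$
Indeed, following this session by an optimal one earns net reward at least $-H+\mathbb E\,w_i(q')$. The process ends at most once, so Lemma 1(ii) gives, for any policy and stopping times $\tau_i$,
$$\sum_i\mathbb E[\text{potential of drug } i\text{ at }\tau_i;\ \tau_i\text{ is reached}]\le L. \tag{1}$$

**(F3)** To *mask* a drug at a stopping time, draw a fictitious type from its posterior and simulate all its later periods. Retire if a simulated period ends the process. This preserves the law of the history, including its simulated parts. The loss in value from masking any collection of drugs is therefore their expected net reward after their masking times.

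### Proof of Lemma 1

Let $s=\varepsilon(1-\beta)$. Replace each $P_{ia}(o\mid\theta)$ below $s/S$ by zero, and round the others down to powers of $1-s$. Assign the removed probability, at most $2s$ per period, to losing.

The expected number of periods is at most $1/(1-\beta)$, so each policy's value falls by an amount in $[0,2\varepsilon]$. A policy for the rounded instance can be used in the original, retiring at any history it deems impossible. Each coordinate of an unnormalized belief is now zero or the prior times a power of $1-s$. After $k$ periods the exponent is $O(ks^{-1}\log(S/s))$. This proves (i), and lets us compute $\hat w_i$ by backward induction.

Take a grid from $A_0$ to $1$ with spacing at most $\varepsilon$. Let $t$ be its smallest point at which $\sum_i\hat w_i\le2/\varepsilon^2$. Such a point exists because potentials vanish at $1$. Then (ii) holds, and raising the safe value to $t$ does not lower the optimum.

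It remains to convert policies when $t>A_0$. At the preceding grid point $t^-$, the numbers $\hat w_i\le1$ sum to more than $2/\varepsilon^2$. Form $1/\varepsilon$ disjoint groups, each with sum at least $1/\varepsilon$.

The session attaining $\hat w_i$ at $t^-$ ends the process with some probability $H_i\ge\hat w_i$, and wins with probability at least $t^-H_i$. Running one group's sessions in succession therefore wins with probability at least $t^-(1-e^{-1/\varepsilon})\ge t-2\varepsilon$.

Given a policy for safe value $t$, mask a uniformly random group from the start. By (F3), this costs at most $\varepsilon$. Then replace retirement by that group's sessions, at a further cost of at most $2\varepsilon$. □

### Proof of Lemma 2

We prove a loss of $(K+4)\eta$ for $\eta\le1$; rescaling $\eta$ gives the statement. We use unnormalized beliefs $q\in\mathbb R_+^K$, write $|q|=\sum_\theta q_\theta$, and denote coordinatewise products by $\circ$. Dropping the drug index, define
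$$\mathcal S_af(q)=\sum_o f\big(q\circ P_a(o\mid\cdot)\big),\qquad \mathcal T_af(q)=R_a\cdot q+\mathcal S_af(q).$$

*Step 1: a penalized problem.* Allow the drug only in courses, and let each course begin with an independent risk $c$ of immediate loss. Let $W(y,q)$ be the optimal value, where $y$ is the history of the environment.

As a function of $q$, $W$ is a supremum of linear functions with coefficients in $[0,1]$. It is thus sublinear, nondecreasing and at most $|q|$. It satisfies the Bellman inequality for every environment move, and
$$\mathcal T_a^mW\le W+c|q|\qquad\text{for all }a\text{ and }m\ge1. \tag{2}$$

*Step 2: smoothing.* Let $\xi_\theta=e^{U_\theta}/\mathbb Ee^{U_\theta}$, where the $U_\theta$ are independent with density $e^{-|u|/s}/(2s)$. Choose $s\in(0,1)$ so that $\mathbb E(\xi_\theta-1)^+\le\eta$. Put $\widetilde W(y,q)=\mathbb E\,W(y,q\circ\xi)$.

This function is nondecreasing, and $0\le\widetilde W\le W+\eta|q|$. Since $\mathbb E\xi_\theta=1$, it inherits (2) and the inequalities for environment moves.

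Fix $y$ and $a$. We have $q=q\circ h_a+\sum_oq\circ P_a(o\mid\cdot)$, so sublinearity gives
$$F:=\mathcal T_aW-W+h_a\cdot q\ge0 .$$
Its smoothed version is $\widetilde F=\mathcal T_a\widetilde W-\widetilde W+h_a\cdot q$. Shifting $U$ by a vector $v$ changes its density by a factor of at least $e^{-\|v\|_1/s}$. Because $F\ge0$, it follows that
$$\widetilde F(q\circ\ell)\ge e^{-\|\log\ell\|_1/s}\,\widetilde F(q)\qquad\text{for every positive vector }\ell. \tag{3}$$

*Step 3: from courses to single periods.* Let $\Theta$ be the support of $q$, and put
$$d=\max_{\theta,\theta'\in\Theta}\Big(1-\sum_o\sqrt{P_a(o\mid\theta)P_a(o\mid\theta')}\Big)>0,$$
where $\theta=\theta'$ is allowed. Let $\rho\le1/8$ and $m=\lceil\rho/d\rceil$.

For $j<m$, let $P^j_\theta$ be the subprobability law of $j$ consecutive observations. Fix $\theta_0\in\Theta$. Then $P^j_{\theta_0}$ has mass at least $1-\rho$, and for each $\theta\in\Theta$,
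$$\sum\Big(\sqrt{P_\theta^j}-\sqrt{P^j_{\theta_0}}\Big)^2\le2-2(1-d)^j\le2\rho .$$

By Markov's inequality, outside a set of $P^j_{\theta_0}$-mass $2K\rho^{1/3}$, every ratio $\ell_\theta=P^j_\theta/P^j_{\theta_0}$ satisfies $|\sqrt{\ell_\theta}-1|\le\rho^{1/3}$. There $|\log\ell_\theta|\le4\rho^{1/3}$. Homogeneity and (3) give
$$\mathcal S_a^j\widetilde F(q)\ge(1-\rho-2K\rho^{1/3})\,e^{-4K\rho^{1/3}/s}\,\widetilde F(q)\ge\frac{\widetilde F(q)}{1+\eta},$$
once $\rho$ is small enough in terms of $K,s,\eta$.

Telescoping (2), and using $\mathcal S_a^j(h_a\cdot q)\le h_a\cdot q$, we obtain
$$c|q|\ge\sum_{j<m}\mathcal S_a^j(\mathcal T_a\widetilde W-\widetilde W)(q)\ge m\Big(\frac{\widetilde F(q)}{1+\eta}-h_a\cdot q\Big).$$
Since $1/m\le d/\rho$,
$$\mathcal T_a\widetilde W-\widetilde W\le\eta\,h_a\cdot q+\frac{2cd}{\rho}|q|. \tag{4}$$

*Step 4: verification.* Let $G(q)=(\sum_\theta\sqrt{q_\theta})^2\le K|q|$. Expanding the square shows that $G-\mathcal S_aG\ge d\min_{\theta\in\Theta}q_\theta$. Define
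$$\Psi(y,q)=\widetilde W(y,q)+\eta(1+|\Theta|)|q|+\frac{2c}{\rho\eta}G(q).$$
Let $V_k$ be the largest unrestricted probability of winning within $k$ moves, extended homogeneously in $q$. We show $V_k\le\Psi$ by induction on $k$ and, for each $k$, on $|\Theta|$. The cases $k=0$ and $q=0$ are immediate.

Suppose $0<q_\theta<\eta|q|$ for some $\theta$, and let $q'$ be $q$ with that coordinate set to zero. Then
$$V_k(q)\le V_k(q')+\eta|q|\le\Psi(q')+\eta|q|\le\Psi(q).$$

Otherwise all positive coordinates are at least $\eta|q|$. Under $\mathcal S_a$, the last two terms of $\Psi$ then fall by at least $\eta h_a\cdot q$ and $2cd|q|/\rho$. So (4) gives $\mathcal T_a\Psi\le\Psi$. Those terms are nonnegative and independent of $y$, so $\Psi$ also satisfies the inequalities for environment moves. Hence $V_k\le\Psi$.

Take $c=\rho\eta^2/(2K)$ and let $k\to\infty$. For $|q|=1$, the unrestricted value is at most $W+(K+3)\eta$. Finally, remove the artificial risk and give up before course $Q+1$. The resulting optimal value is at least $W-(1-c)^Q$. Choose $Q$ with $(1-c)^Q\le\eta$. □

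### Proof of Lemma 3

*Step 1: a range in which little happens.* Put $M=1+L/\varepsilon$ and $\zeta=\varepsilon/M$. Starting from $\delta_4=1$, define
$$\delta_3=\frac{\varepsilon\delta_4}{L},\quad B=\Big\lceil\frac{2L}{\delta_4}\Big\rceil+\Big\lceil\frac{2L}{\varepsilon\delta_3}\Big\rceil,\quad\delta=\delta(B),\quad\delta_2=\frac{\varepsilon\delta\delta_3}{6L},\quad\delta_1=\frac{\varepsilon\delta_2}{L}.$$
Add $(B,\vartheta)=(B,\delta_4)$ to the list, and repeat with $\delta_1$ as the next $\delta_4$. Do this $\lceil L/\zeta\rceil$ times. Each pair has $|I_0|\le2L/\delta_4$, and $I_0$ contains every drug with $w_i(p_i)\ge\delta_4$.

Let $\pi$ be an optimal policy. For each of the disjoint ranges $[\delta_1,\delta_4)$, add two quantities:

- the sum of those initial potentials that lie in the range;
- the probability that $\pi$ ends in a period on a drug whose potential was in the range when that period began.

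The total over all ranges is at most $L$. Fix a range whose sum is at most $\zeta$. Call a drug *small* if it lies outside $I_0$ and $w_i(p_i)<\delta_2$.

*Step 2: experimenting in advance.* For a small drug $i$, let $\psi=(w_i-\delta_3)^+$. Its *probe* is the session that maximizes
$$\mathbb E[\psi(\text{posterior at halting})]-M\Pr(\text{the process ends}).$$
This discounted problem has a stationary optimal rule, which we use. If the probe halts at $q'$ with $\psi(q')=0$, then every session from $q'$ satisfies
$$\mathbb E\,\psi(\text{posterior})\le M\Pr(\text{the process ends}). \tag{5}$$

For a probe from $q$ with ending probability $H$, optimality and (F2) give $MH\le\mathbb E\,w_i(q')\le w_i(q)+H$. Therefore
$$H\le\varepsilon w_i(q)/L,\qquad\mathbb E\,w_i(q')\le2w_i(q). \tag{6}$$

Let $\tau_i$ be the first time that the potential of a small drug $i$ reaches $\delta_2$ under $\pi$. Define $\pi'$ to follow $\pi$, inserting a probe at each $\tau_i$ and hiding the probe's data from $\pi$. Admit the drug if the probe leaves its potential above $\delta_3$. Let $E_i$ be the event that the probe halts without admission.

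Couple the two policies by running $\pi$ to completion and performing the probes on the side, with fresh data given the types. They agree unless some probe ends the process. By (1) and (6), this has probability at most $\varepsilon$, and the expected number of admissions is at most $2L/\delta_3$.

Regard each period on a small drug up to $\tau_i$, together with the probe if one follows, as a screening session. Now mask drugs in $\pi'$ as follows:

(a) mask at the start each drug that is neither small nor in $I_0$;

(b) mask a small drug just before the sum of its screening event probabilities would exceed $\delta/2$;

(c) if (b) has not applied, mask drug $i$ after its probe on the event $E_i$.

*Step 3: the cost of masking.* The drugs in (a) have initial potential in the chosen range, so they cost at most $\zeta$ by (F1).

For (b), the expected sum of all screening event probabilities equals the expected number of screening events. This is at most $1+2L/\delta_3\le3L/\delta_3$. Hence at most $6L/(\delta\delta_3)$ drugs are masked in expectation. Each has potential below $\delta_2$, so the cost is at most $\varepsilon$.

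For (c), let $\tau_i'\ge\tau_i$ be the first time that the potential computed from $\pi$'s data lies outside $[\delta_1,\delta_4)$. Let $q_i''$ be the posterior at $\tau_i'$ given both those data and the probe. Let $\zeta_i$ be the probability that $\pi$ ends on drug $i$ between $\tau_i$ and $\tau_i'$, so that $\sum_i\zeta_i\le\zeta$. By (F1), the cost for drug $i$ is at most
$$\zeta_i+\mathbb E[w_i(q_i'');\ E_i,\ \tau_i'\text{ is reached}].$$
Both terms are nonnegative, so we may evaluate them in the completed run of $\pi$. We split the expectation by the direction of exit.

*Exit below $\delta_1$.* Condition on $\pi$'s history up to $\tau_i'$. The probe is then a session with fresh data, from a belief of potential below $\delta_1$. By (F2), the contribution is at most
$$\delta_1\Pr(\tau_i\text{ is reached})+\Pr(\text{probe } i\text{ ends the process}).$$
By (1) and (6), these bounds sum to at most $\delta_1L/\delta_2+\varepsilon=2\varepsilon$.

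*Exit at or above $\delta_4$.* Use $w_i\le\psi+\delta_3$. By (1), the expected number of such exits is at most $L/\delta_4$, so the terms $\delta_3$ contribute at most $\varepsilon$.

For the term $\psi$, condition on $\pi$'s history up to $\tau_i$ and on the data of probe $i$. The use of drug $i$ until $\tau_i'$ is then a session from the belief at which the probe halted. On $E_i$, inequality (5) applies and bounds the contribution by $M\zeta_i$. These bounds sum to at most $\varepsilon$.

*Step 4: the remaining restrictions.* Give up if the shortlist overflows. By Markov's inequality, this costs at most $\varepsilon$. Retire after $T$ real periods, at cost at most $\beta^T$. Each drug now has at most $T$ screening sessions. Rounding up their event probabilities adds at most $\delta/2$, so the budgets are respected.

Next impose the limit on courses for shortlist positions $B,B-1,\dots,1$ in turn. At the moment a position is filled, everything other than that drug is an environment, including the restrictions already imposed. Lemma 2 bounds the loss for that position by $\varepsilon/B$. Finally, retire if a course would continue beyond $T$ periods, which costs at most $\beta^T$. □

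### Proof of Lemma 4

*Step 1: classes of shortlisted drugs.* Let $\mathcal C_0=\{\varnothing\}$. Given $\mathcal C_{j-1}$, fix a finite rational net, of radius $\varepsilon/(BQ)$ in total variation, for the probability laws on $\{\text{win},\text{loss}\}\cup\mathcal C_{j-1}$. Let $\mathcal C_j$ be the family of subsets of this net.

Assign a class in $\mathcal C_j$ to every drug and belief with $j$ courses left, as follows. Each course induces a law on winning, losing, or reaching a class in $\mathcal C_{j-1}$. Round each such law to the net, and take the set of results. By Lemma 1(i), all relevant classes can be computed by backward induction.

Let $y$ record the classes and remaining courses of the shortlisted drugs. Screening events take values in $\mathcal E=\{\text{win},\text{loss}\}\cup\mathcal C_Q$. Write $y+\sigma$ for the result of event $\sigma$.

Set
$$N_0=BQ+2B+3,\quad\gamma=\frac{\varepsilon^2}{N_0},\quad N=\frac{N_0^2}{\varepsilon^3},\quad\tau=\frac{\gamma^2}{N|\mathcal E|},\quad\alpha_j=2j\tau .$$
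Note that $N\gamma^2=\varepsilon$. We choose $\delta\le\tau/2$ last, in terms of these constants only.

*Step 2: menus.* Let $\Gamma$ be the set of vectors $\Lambda\in(\tau\mathbb Z_{\ge0})^{\mathcal E}$ with $|\Lambda|\le2\gamma$. Put $\mathcal M_0=\{\varnothing\}$, and let $\mathcal M_j$ be the family of subsets of $\Gamma\times\mathcal M_{j-1}$. A *menu* $m\in\mathcal M_j$ is thus a rooted tree of depth at most $j$, with edges labeled in $\Gamma$.

Define an *ideal problem* with state $(y,m)$. The DM may retire, choose a law from the class of a shortlisted drug, or choose an item $(\Lambda,m')\in m$. In the last case, the state becomes $(y+\sigma,m)$ with probability $\Lambda_\sigma$, and $(y,m')$ with probability $1-|\Lambda|$. The menu stays in place after an event. This problem is finite and acyclic. Let $\Phi(y,m)$ be its value.

The state $x_i$ of a pool drug is its belief and remaining budget. A *plan* for a menu prescribes a sequence of screening sessions on each edge. It depends only on the drug's own history and the edges chosen so far, and it stops at the drug's first event.

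The plan's *signature* lists, for each edge $f$ and event $\sigma$, the probability that the drug produces $\sigma$ on $f$ when run along the path to $f$. Every coordinate is at most $\delta$. A menu is *$\alpha$-feasible* at $x=(x_i)$ if some plans have signatures whose sum is within $\alpha$ of the edge labels in every coordinate.

Feasibility is a linear program. For each drug, edge, pool state and payment $b$, use the occupation measure of a $T$-period session, with variable initial mass $v$. Require its event mass to be at most $bv$. Quiet halts feed the resulting pool states on the same edge. Mass that leaves an edge becomes the initial mass of each child edge. Every plan gives such a flow, and normalizing a flow gives a randomized plan with the same signature. Lemma 1(i) bounds the program's size as required.

Let $m_j(x)$ consist of all items in $\Gamma\times\mathcal M_{j-1}$ that are individually $\alpha_j$-feasible at $x$, with $m_0(x)=\varnothing$. Plans for different root edges do not interact, so $m_j(x)$ is itself $\alpha_j$-feasible.

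The algorithm computes $m_N(x)$ at the initial pool state, together with witnessing plans. It returns $\Phi=\Phi(y,m_N(x))$ at the initial $y$.

*Step 3: screening rarely creates new options.* Fix a restricted policy. Divide its screening sessions into *blocks*. A block ends at an event, before a course or retirement, or once its event probabilities sum to at least $\gamma$.

From the start of a block, generate its *quiet continuation* by drawing each session's outcome conditionally on that session being quiet. This gives pool states $x^0,\dots,x^\ell$ and event probability vectors $e^1,\dots,e^\ell$. Let $\Lambda^k=e^1+\dots+e^k$, so that $|\Lambda^k|\le2\gamma$. Let $\bar\Lambda^k\in\Gamma$ be its coordinatewise rounding down.

We claim that, for small enough $\delta$ and each $1\le j\le N$, with probability at least $1-\gamma^2$,
$$\big(\bar\Lambda^k,\,m_{j-1}(x^k)\big)\in m_j(x^0)\qquad\text{for all }0\le k\le\ell. \tag{7}$$

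Fix an item $(\Lambda,m')\notin m_j(x^0)$, and let $z$ be the vector of labels of its tree. By separation, there is $\lambda$ with $\|\lambda\|_1=1$ and
$$\lambda\cdot z>\sum_iu_i(x_i^0)+\alpha_j .$$
Here $u_i(x_i)\in[0,\delta]$ is the maximum of $\lambda\cdot(\text{signature})$ over plans from $x_i$.

Let $\lambda_0$ be the part of $\lambda$ on the root edge, and put
$$Y_k=\lambda_0\cdot\Lambda^k+\sum_iu_i(x_i^k).$$
Then $Y_0\le2\gamma$. If the fixed item equals the pair in (7) at time $k$, then $Y_k\ge\lambda\cdot z-\tau-\alpha_{j-1}>Y_0+\tau$.

Consider a session with event vector $e$ that changes $u_i$ from $u$ to $u'$ when quiet. It can be prepended to any plan, so $u\ge\lambda_0\cdot e+(1-|e|)\mathbb Eu'$. The conditional drift of $Y$ is therefore at most $\delta|e|$, which sums to at most $\tau/2$ over the block. Also $\mathbb Eu'\le u+2|e|$.

The function $\varphi(u)=u(2\delta-u)$ is nondecreasing on $[0,\delta]$, with slope at most $2\delta$. Hence
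$$\operatorname{Var}(u')=\varphi(\mathbb Eu')-\mathbb E\varphi(u')\le\varphi(u)-\mathbb E\varphi(u')+4\delta|e| .$$
Summing over sessions, the martingale part of $Y$ has variance at most $2\delta Y_0+8\delta\gamma\le12\gamma\delta$. The maximal inequality gives
$$\Pr\big(\max_kY_k>Y_0+\tau\big)\le48\gamma\delta/\tau^2 .$$
The number of items does not depend on $\delta$, so a union bound proves the claim.

*Step 4: the lower bound on $\Phi$.* For bookkeeping, keep an admitted drug in $x$, frozen at its last pool state. Given the quiet continuation, the actual block ends in state $(y+\sigma,x^{k-1})$ with probability
$$e^k_\sigma\prod_{k'<k}(1-|e^{k'}|).$$
Otherwise it ends in $(y,x^\ell)$. This law is within $4\gamma^2$ in total variation of the law with weights $e^k_\sigma$ and $1-|\Lambda^\ell|$.

Suppose (7) holds, and write $m=m_j(x^0)$. Choosing the item for time $\ell$ gives
$$\Phi(y,m)\ge\sum_\sigma\Lambda^\ell_\sigma\,\Phi(y+\sigma,m)+(1-|\Lambda^\ell|)\,\Phi(y,m_{j-1}(x^\ell))-|\mathcal E|\tau .$$
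Choosing the item for time $k-1$ gives
$$\Phi(y+\sigma,m)\ge\Phi(y+\sigma,m_{j-1}(x^{k-1}))-2\gamma .$$
This also holds if $y+\sigma$ is terminal. The error $2\gamma$ carries total weight at most $2\gamma$.

Thus one block, accompanied by lowering $j$ by one, raises the expectation of $\Phi(y,m_j(x))$ by at most $10\gamma^2$. A course raises it by at most $\varepsilon/(BQ)$, and retirement does not raise it.

At most $B+1$ blocks end in an event, and at most $BQ+1$ precede a course or retirement. The expected sum of event probabilities is at most $B+1$, so in expectation at most $(B+1)/\gamma$ blocks reach $\gamma$. The expected number of blocks is therefore at most $N_0/\gamma=\varepsilon N$. More than $N$ blocks occur with probability at most $\varepsilon$.

Summing the errors shows that the restricted policy has value at most $\Phi+12\varepsilon$.

*Step 5: a policy that nearly attains $\Phi$.* Follow an optimal policy for the ideal problem. When it selects a law from a class, give a course that rounds to that law.

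When it selects an edge $f$, run a *batch*: execute the pool drugs' plans for $f$ one after another, stopping at the first event. If all are quiet, keep their new states and move down the edge. If a drug is admitted, keep its data and discard the batch's data on all other drugs, restoring their recorded states.

Let $e_i(f,x_i)$ be the event vector of drug $i$'s plan on $f$, and let $H=\sum_i|e_i(f,x_i)|$ over the current pool. If $H>3\gamma$, give up instead of running the batch. There are at most $N+B+1\le2N$ batches.

Compare each batch with a *nominal* one, defined as a joint law of types and recorded states:

- With probability $|e_i|$, drug $i$ has its conditional law given an event, and all other drugs keep their starting states and beliefs.
- With probability $1-H$, all drugs have their conditional laws given quiet.

In the nominal process, recorded beliefs remain the true posteriors. In a real batch, imagine completing every plan. The part of the real law in which only drug $i$ has an event is dominated by the corresponding nominal part, and has mass at least $|e_i|(1-H)$. The real all-quiet part dominates the nominal one. The laws therefore differ by at most $H^2\le9\gamma^2$. Replacing batches one at a time, the two processes differ by at most $18\varepsilon$.

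To generate the nominal process, sample in advance a state $X_i$ for each drug at each node of the menu, using the quiet transition laws. These samples are independent across drugs. Using them is valid because each edge is traversed quietly at most once.

Let $X_i^f$ be the sampled state at the start of edge $f$. The signature of drug $i$ on $f$ equals
$$\mathbb E\Big[e_i(f,X_i^f)\prod_{f'\text{ before }f}\big(1-|e_i(f',X_i^{f'})|\big)\Big],$$
and the product lies in $[1-N\delta,1]$. Each coordinate of $\sum_ie_i(f,X_i^f)$ thus has mean within $\alpha_N+O(N\delta)$ of its label. It is a sum of independent terms in $[0,\delta]$, so its variance is $O(\delta)$. Removing admitted drugs changes it by at most $B\delta$.

The number of edges is bounded independently of $\delta$. For small enough $\delta$, Chebyshev's inequality therefore gives the following with probability at least $1-\varepsilon$: all these sums are within $3N\tau$ of their labels, even after any $B$ drugs are removed.

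On this event $H\le3\gamma$ always holds, and each batch differs from its ideal transition by at most $3\gamma^2$. Each course differs by at most $\varepsilon/(BQ)$. The policy's value is at least $\Phi-O(\varepsilon)$. □

### Proof of Theorem 1

Let $\delta(B)$ be the budget given by Lemma 4 for $B$ and $Q(K,\varepsilon/B)$. Form the list of Lemma 3, which then depends only on $K$ and $\varepsilon$. Let $\vartheta_{\min}$ be its smallest threshold, and take
$$T=\Big\lceil\frac{\ln\max(n,\,1/\varepsilon,\,2/\vartheta_{\min})}{1-\beta}\Big\rceil .$$

Apply Lemma 1, and then apply Lemma 4 to each pair in the list. Keep the largest $\Phi$ and its policy. Every $\Phi$ is at most $V+O(\varepsilon)$, and by Lemma 3 one of them is at least $V-O(\varepsilon)$. The selected number and policy therefore have error $O(\varepsilon)$. Convert the policy by Lemma 1 and rescale $\varepsilon$. □

### Proof of Theorem 2

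*Step 1: an orientation game.* Every language in PSPACE has a polynomial-time public-coin interactive proof with perfect completeness and soundness error at most $1/2$ (Shamir 1992, Shen 1992). Encode the verifier's final test by a formula with three literals per clause, using auxiliary variables that are chosen last.

The following problem is then PSPACE-hard. Variables are set in order, some by a player and some by fair coins. Decide whether the player can satisfy the formula surely, or fails with probability at least $1/2$ under every strategy.

Let $d$ be three times the number of clauses. Build a multigraph with one vertex per literal, one per clause, and a spare vertex.

- Join the two literals of each variable by an edge of weight $d$.
- Give each literal exactly $d$ unit edges: one to a clause for each occurrence, and the rest to the spare vertex.
- Join each clause to the spare vertex by two unit edges.

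The *target* incoming weight is $d$ for a literal and $3$ for a clause. The spare vertex has the remaining weight as its target. Variable edges are oriented first, in order, by the player or by a coin. The player then orients the unit edges.

Call a literal true if its variable edge points to it. To meet its target, a true literal must send all its unit edges outward, and a false literal must receive all of its own. A clause can then meet its target exactly when it contains a true literal. So all targets can be met exactly when the formula is satisfied.

Number the vertices $1,\dots,\nu$, and the edges $1,\dots,n$ in order of play. Edge $e$ has weight $a_e$ and endpoints $v_{e0}<v_{e1}$. It points to $v_{ex_e}$, where $x_e\in\{0,1\}$. Let $Z_v$ be the total weight pointing to vertices numbered at least $v$, and let $Z_v^*$ be the sum of their targets. All targets are met if and only if $Z=Z^*$.

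*Step 2: the drugs.* Put $\Omega=\sum_ea_e$, $\beta=1-1/(2\Omega)$ and $\beta_e=\beta^{a_e}$. Then $\beta^\Omega\ge1/2$. Define
$$s_v=\tfrac12\big(\beta^{Z_v^*-1}-\beta^{Z_v^*+1}\big),\qquad\phi_v(k)=1-\beta^k-s_vk .$$
The function $\phi_v$ is concave. Its values at $Z_v^*\pm1$ are lower than at $Z_v^*$ by $\beta^{Z_v^*-1}(1-\beta)^2/2$. Hence
$$\phi_v(k)\le\phi_v(Z_v^*)-\frac1{16\Omega^2}\qquad\text{for integers }k\ne Z_v^*. \tag{8}$$

Define $c_e$ by
$$\beta_1\cdots\beta_{e-1}(1-\beta_e)\,c_e=\beta^\Omega a_e\sum_{v_{e0}<v\le v_{e1}}s_v . \tag{9}$$
Since $1-\beta_e\ge a_e(1-\beta)\beta_e$ and $s_v\le2(1-\beta)$, we have $0\le c_e\le2\nu$. Set
$$\Delta=4\Omega^2(\nu+1)^2,\quad g_e=1+(n-e+1)\Delta,\quad\gamma_{ex}=\frac{v_{ex}+1}{g_e},\quad\kappa=\frac1{256\,\Omega^2ng_1}.$$

Each edge becomes a drug with prior odds of response $\kappa$. Before scaling, the safe value is zero and a non-responder's reward per period is $-(1-\beta_e)$.

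- **A player's edge** has doses $x\in\{0,1\}$ and one observation. The process continues with probability $\beta_e$ for a non-responder and $\beta_e\gamma_{ex}$ for a responder. A responder's reward is $(1-\beta_e)(g_e-xc_e)/\kappa$.
- **A coin's edge** has one dose, $x=0$, and observations $o\in\{0,1\}$. Each has probability $\beta_e/2$ for a non-responder and $\beta_e\gamma_{eo}/2$ for a responder. A responder's reward is $(1-\beta_e)g_e/\kappa$.

Let $z_e$ be the product of the factors $\gamma$ that drug $e$ has accumulated. Let $D$ be the product of the factors $\beta_e$ over all earlier periods. Summing over types, a policy's value is
$$\mathbb E\sum_{\text{periods}}D(1-\beta_e)\,\big[(g_e-xc_e)z_e-1\big]\,\omega,\qquad\omega=\frac{\prod_{j\ne e}(1+\kappa z_j)}{(1+\kappa)^n},$$
where observations are now fair coins.

We have $1-n\kappa\le\omega\le1$, and the weights $D(1-\beta_e)$ sum to at most one. Replacing $\omega$ by $1$ therefore changes each value by at most $n\kappa g_1=1/(256\Omega^2)$. We analyze this simplified problem, and call the bracketed term the *prize*.

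A drug's first use has prize $g_e-1-xc_e$. Its dose or observation determines $x_e$. Its second use has prize at most $v_{ex_e}$, with equality at dose $0$. Later prizes are at most $(\nu+1)^2/g_e-1\le0$.

*Step 3: first uses occur in order.* Suppose the set $U$ of unused drugs is nonempty. Let $J(U)$ be the value of collecting their prizes $g_e-1$ in increasing order of $e$. This value is attainable.

Exchanging adjacent uses $e'>e$ into increasing order gains $(1-\beta_e)(1-\beta_{e'})(g_e-g_{e'})$ times the current discount. So $J(U)$ is the most that first uses can contribute, and later uses contribute at most $\nu$.

Starting with an unused drug other than $\min U$ lowers the bound on first uses by at least $(1-\beta)^2\Delta$. So does retiring or repeating a drug, since $J(U)\ge(1-\beta)\Delta$. As $(1-\beta)^2\Delta=(\nu+1)^2>\nu$, an optimal policy uses drugs $1,\dots,n$ once each, in order.

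*Step 4: the value.* After these first uses, it is optimal to collect the second prizes in decreasing order. They contribute $\beta^\Omega\sum_v(1-\beta^{Z_v})$.

By (9), charging $x_ec_e$ on every first use would cost $\beta^\Omega\sum_vs_vZ_v$, up to a constant. Coin edges carry no such charge, but $\mathbb Ex_e=1/2$ for them under every policy. The optimal value is therefore
$$C+\beta^\Omega\max\ \mathbb E\sum_v\phi_v(Z_v).$$
Here $C$ is computable in polynomial time, and the maximum is over strategies in the orientation game.

If the formula can be satisfied surely, this equals $C+\beta^\Omega\sum_v\phi_v(Z_v^*)$. Otherwise, by (8), it is smaller by at least $1/(64\Omega^2)$. Restoring $\omega$ leaves a gap of at least $1/(128\Omega^2)$.

All lifetime rewards lie in $[-1,g_1/\kappa]$, and $\Omega$, $g_1$ and $1/\kappa$ are polynomial in $n$. The gap thus remains inverse-polynomial after scaling to $[0,1]$. All data have polynomial bit length, and properties (i)–(iii) hold by construction. □
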